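# ISOTONIC MODAL REGRESSION IN THE ABSENCE OF A TREND

Claude

*Autonomous unpublished manuscript*

The isotonic modal regression of Sager and Thisted counts $n$ observations in squares of side $1/m$ and selects the nondecreasing path of squares with the largest product of counts. We determine its behavior where the true mode is constant, for a random design and densities with a unique nondegenerate peak and tails $O(x^{-2})$. If $n^{1/5}\ll m\ll n^{1/2}$, the error multiplied by $(n/m^2)^{1/3}$ converges in probability to a nonrandom, nonconstant curve. When the height and curvature of the peak do not vary, this spurious trend is an explicit multiple of the quantile function of Student's $t$ with three degrees of freedom. The same shape arises from criteria based on Lipschitz kernels of compact support.

We then calibrate the likelihood ratio test for a trend, under the null hypothesis that the joint density near the mode does not depend on the covariate. The maximized log likelihood is referred to the largest eigenvalue of a Hermitian Gaussian matrix whose diagonal holds the log likelihoods of constant paths. For $m$ of order $n^\alpha$, the resulting $P$-value is asymptotically uniform if $1/5\le\alpha<11/46$, and tends to one if $11/46<\alpha<1/2$. For $1/5<\alpha<11/46$, a studentized statistic has the Tracy–Widom limit and has power against trends of smaller order than the error of the estimate.

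*AMS 2020 subject classifications.* Primary 62G08, 62G10; secondary 62G20, 60B20, 60K35.

*Key words and phrases.* Isotonic regression, mode, likelihood ratio, test for trend, last passage percolation, random matrix, Tracy–Widom law.

**1. Introduction.** Suppose that a response has distribution $P_t$ when a covariate takes the value $t\in[0,1]$, and that a location parameter $\theta(t)$ of $P_t$ is known to be nondecreasing. Order restricted inference has two basic tasks: to estimate $\theta$, and to decide whether $\theta$ rises at all. For both, one must know how the isotonic estimate behaves where $\theta$ is constant. That is the null hypothesis of the test, and it is the standard against which an estimated rise must be judged.

EXAMPLES. (i) For ordered normal means, the likelihood ratio statistic has the chi-bar-square law of Bartholomew (1959). On a flat stretch, least squares estimates converge at rate $n^{-1/2}$ to slopes of Brownian convex minorants; see Carolan and Dykstra (1999) for the density version.

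(ii) Medians and other estimates defined by convex losses share the max-min representation of least squares, through which they are analyzed (Robertson and Wright, 1975; Álvarez and Yohai, 2012).

(iii) Monotone rearrangements at a flat truth are studied by Dette, Kroll and Volgushev (2026).

The mode falls outside these examples. Sager and Thisted (1982) introduced a restricted maximum likelihood estimate of an isotonic mode. They noted that it has no max-min representation, and proved it consistent for grids with $m$ almost as large as $n^{1/2}$. One of their motivating questions, whether the modal human lifespan has increased, calls for a test, but they gave neither a test nor a nondegenerate limit law. Later limit theory for modal regression (Chen, et al, 2016; Ota, Kato and Hara, 2019) concerns estimates without an order restriction.

We show that, where the mode is constant and the grid is fine, the estimate displays a trend whose leading term is the same in all samples (Theorem 1). For standard normal responses independent of a uniform covariate,

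$$(n/m^2)^{1/3}\,\hat\theta_n(t)\to(2\pi/3)^{1/2}Q_3(t)\quad\text{in probability},\qquad n^{1/5}\ll m\ll n^{1/2},$$

where $Q_3$ is the quantile function of Student's $t_3$. The rate is that of Chernoff's (1964) estimate of a single mode, but the limit is no longer random. Kernel criteria produce the same curve (Theorem 2). For the test, the place of the chi-bar-square law is taken by the law of a largest eigenvalue. We obtain a calibration which needs no estimate of the curvature of the density, locate the exponent of $m$ at which it ceases to be exact (Theorem 3), and compute the local power (Theorem 4).

The proofs treat the estimate as an optimal path in last passage percolation, and they borrow several ideas from that subject. The passage from optimal paths to a variational problem follows Deuschel and Zeitouni (1995). Thin arrays were studied by Glynn and Whitt (1991) and Seppäläinen (1997). Their link with random matrices is due to Baryshnikov (2001) and Gravner, Tracy and Widom (2001); Its, Tracy and Widom (2001) treat the related problem of monotone subsequences of random words. Strong approximation was used to transfer the Tracy–Widom law to thin arrays by Bodineau and Martin (2005) and Baik and Suidan (2005). In those two papers the entries are identically distributed and the rectangle is given. Here the density selects the rows which compete, and the centering must come from the data.

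Section 2 describes the estimate and a Gaussian approximation. Sections 3 and 4 treat estimation, Sections 5 and 6 treat the test, and Section 7 gives examples.

**2. The estimate.** We observe independent pairs $(T_l,X_l)$, $l=1,\dots,n$, with density $p(t,x-\theta_n(t))$ on $[0,1]\times\mathbb R$. Column $j$ is $((j-1)/m,j/m]$, with center $t_j$, for $j=1,\dots,m$. Row $i$ is $(i/m,(i+1)/m]$, with center $x_i$, for $i\in\mathbb Z$. Let $N_{ij}$ be the count in square $(i,j)$ and $\mu_{ij}$ its mean. As Sager and Thisted suggest, empty squares are given frequency $1/2$, so we put $N^*_{ij}=\max(N_{ij},1/2)$.

A *path* is a sequence $I=(i_1\le\dots\le i_m)$. A *partial path* is such a sequence on an interval of columns. The log likelihood of a path is

$$S(I)=\sum_j\log N^*_{i_jj}.$$

The estimate $\hat\theta_n$ equals $x_{i_j}$ on column $j$, for a maximizing path $\hat I$. Ties may be broken in any measurable way. Write

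$$\nu=n/m^2,\qquad r=\nu^{-1/3},\qquad k=mr=(m^5/n)^{1/3}.$$

Then $\nu$ is the order of a count near the mode. It will turn out that $r$ is the order of the error, so that $k$ is the order of the number of competing rows.

ASSUMPTIONS.

1. $p(t,x)\le C/(1+x^2)$. For some $\eta_0>0$, $p$ and its first two $x$-derivatives are continuous on $[0,1]\times[-\eta_0,\eta_0]$. The functions $p_0(t)=p(t,0)$ and $\kappa(t)=-\partial_x^2p(t,0)/(2p_0(t))$ are positive.
2. For every $\eta>0$, $\sup\{p(t,x)/p_0(t);\ 0\le t\le1,\ |x|\ge\eta\}<1$.
3. $\theta_n=\theta+r\psi_n$. Here $\theta$ is continuous and nondecreasing, and the set where it equals $\theta_0$ is an interval $T_0=[t',t'']$ of length $w>0$. The functions $\psi_n$ converge uniformly to a continuous $\psi$.
4. $\nu\to\infty$, and $k$ is bounded away from zero.

The main case is $\psi_n=0$; the term $r\psi_n$ allows small trends. We call $y_i=(x_i-\theta_0)/r$ the *height* of row $i$. The letters $c,C$ denote positive constants free of $n$, and "w.h.p." means with probability tending to one.

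Fix $\eta<\eta_0/2$ so small that $p\ge3p_0/4$ and $\partial_x^2p\le-c$ for $|x|\le2\eta$. A square is *near* if $|x_i-\theta(t_j)|\le\eta$, and *far* otherwise. Let $\nu_j$ be $n/m$ times the integral of $p_0$ over column $j$. Both $\nu_j$ and the means of near squares are of exact order $\nu$.

LEMMA 1. *Let $\varepsilon=\nu^{-1}\log^2\nu+n^{-1/2}\log^2n$. There are $\delta>0$ and, on a suitable probability space, independent standard normal variables $Z_{ij}$ and variables $e_{ij}\ge0$ such that w.h.p.*

$$|\log(N^*_{ij}/\mu_{ij})-\mu_{ij}^{-1/2}Z_{ij}|\le e_{ij}\quad\textit{on all near squares},\tag{1}$$

$$\log(N^*_{ij}/\nu_j)\le-\delta+e_{ij}\quad\textit{on all far squares},\tag{2}$$

*and $\sum_je_{i_jj}\le Cm\varepsilon$ for every path.*

PROOF. Say that $U$ has size $b$ if $E\exp(|U|/b)\le2$. Extend the sample to an infinite sequence. Independently of it, let $n^-$ and $n^+-n^-$ be independent Poisson variables with means $n-n^{1/2}\log n$ and $2n^{1/2}\log n$. The counts $N^\pm_{ij}$ of the first $n^\pm$ observations are Poisson and are independent from square to square. W.h.p. $N^-_{ij}\le N_{ij}\le N^+_{ij}$ for all squares.

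By Komlós, Major and Tusnády (1976), a Poisson variable $N$ of mean $\mu\ge2$ can be coupled with a standard normal $Z$ so that $N-\mu-\mu^{1/2}Z$ has size $O(\log\mu)$. Do this for $N^+_{ij}$, independently in each near square, and drop the subscripts. Both variables $N^{\pm*}-\mu-\mu^{1/2}Z$ then have size $O(\log\nu+\nu n^{-1/2}\log n)$. For $v=N^{\pm*}/\mu-1$,

$$|\log(1+v)-v|\le C(\log\nu)\min(v^2,|v|)\le C(\log\nu)\{Z^2/\mu+|v-\mu^{-1/2}Z|\}.$$

Hence the left side of (1) has size $O(\varepsilon)$ when $N$ is replaced by $N^+$ or $N^-$. Let $e$ be the larger of these two variables.

For far squares we amalgamate rows, as Sager and Thisted do. By the tail bound in Assumption 1, the rows outside a large fixed interval can be combined into $O(m)$ consecutive groups, each with mean count at most $\nu_j/2$ in every column $j$. By Assumption 2 there is $\delta>0$ such that $EN^+\le e^{-2\delta}\nu_j$ in each far cell, amalgamated or not. The Poisson tail bound gives

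$$P(N^+>\nu_je^{v-\delta})\le e^{-c\nu(1+v)},\qquad v\ge0.$$

Thus $e=\{\log(N^{+*}/\nu_j)+\delta\}_+$ has size $O(1/\nu)$. Assign it to every square in the cell.

The amalgamated array has $O(m)$ rows and therefore at most $e^{Cm}$ paths. Along each path the $e_{ij}$ are independent. Markov's inequality for the exponential of their sum, and a union bound, finish the proof. ∎

*Brownian paths and matrices.* For $a\in\mathbb R^h$ and independent standard Brownian motions $B_i$, define

$$L(a)=\max_{0=s_0\le\dots\le s_h=1}\ \sum_{i=1}^h\{B_i(s_i)-B_i(s_{i-1})+a_i(s_i-s_{i-1})\},\qquad\Phi(a)=EL(a).$$

For $d\in\mathbb R^h$, let $H(d)$ be the Hermitian matrix with diagonal $d$ and independent standard complex normal entries above the diagonal, $E|H_{il}|^2=1$. These entries are always independent of all other variables. Let $\lambda(d)$ be the largest eigenvalue of $H(d)$. If $d$ is standard normal, $H(d)$ is a matrix of the Gaussian unitary ensemble (GUE). We use the following known result.

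PROPOSITION 1. *Conditionally on $a+B(1)=d$, $L(a)$ has the law of $\lambda(d)$.*

For $a=0$ this is contained in Theorem 1 of Benaych-Georges and Houdré (2015). That theorem represents the spectra of all leading minors of a GUE matrix jointly by Brownian functionals, the traces corresponding to the partial sums of the $B_i(1)$. The general case follows because the conditional law of Brownian motion given its endpoint does not depend on the drift.

In particular, $\Phi$ is a symmetric function of $a$. Its value $\Phi_h$ at $0\in\mathbb R^h$ is the mean of the largest GUE eigenvalue, so that $\Phi_h\sim2h^{1/2}$.

**3. $\theta$ constant on an interval.** Put $\sigma=p_0^{-1/2}$. For a nondecreasing Lipschitz function $g$ on $T_0$, let

$$J(g)=\int_{T_0}\{2\sigma\,(g')^{1/2}-\kappa\,(g-\psi)^2\}\,dt,\qquad J^*=\sup_gJ(g).$$

For any $z,c>0$,

$$2\sigma(g')^{1/2}\le z+cg^2+\frac{\sigma^2g'}{z+cg^2},\tag{3}$$

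and the last term integrates to at most $\pi(zc)^{-1/2}\max\sigma^2$. Hence $J(g)\le C-c\|g\|^2$, the norm being that of $L^2(T_0)$. Evaluating $J$ at $(g_1+g_2)/2$ gives

$$\int\kappa(g_1-g_2)^2\le2\{J^*-J(g_1)\}+2\{J^*-J(g_2)\}.\tag{4}$$

So all maximizing sequences converge in $L^2$ to one nondecreasing function, which we call $f^*$.

THEOREM 1. *Let Assumptions 1–4 hold with $k\to\infty$; that is, $n^{1/5}\ll m\ll n^{1/2}$. Then*

$$\hat f(t)=(n/m^2)^{1/3}\{\hat\theta_n(t)-\theta_0\}\to f^*(t)\quad\textit{in probability}$$

*at every continuity point of $f^*$ in $(t',t'')$. If $\psi=0$, then $f^*$ is not constant. If in addition $p_0$ and $\kappa$ are constant on $T_0$, then*

$$f^*(t)=\frac{s}{\sqrt3}\,Q_3\!\left(\frac{t-t'}{w}\right),\qquad s=\left(\frac{\pi}{2p_0\kappa^2w}\right)^{1/3},\tag{5}$$

*and the convergence is uniform on compact subsets of $(t',t'')$.*

The idea is that a rising path can choose when to change rows, and so collects favorable noise. When many rows compete, this gain obeys a law of large numbers and is the first term of $J$. The second term is the price of leaving the mode. Since (5) is unbounded, the two ends of $T_0$ need separate attention.

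For a set $D$ of columns, identified with their union, put

$$V_D(I)=(mr^2)^{-1}\sum_{j\in D}\log(N^*_{i_jj}/\nu_j).$$

The $e_{ij}$ contribute $O(\varepsilon/r^2)$ to $V_D$. This tends to zero, since $\nu\to\infty$ and $\nu=O(n^{3/5})$. A near square otherwise contributes its *drift* $(mr^2)^{-1}\log(\mu_{ij}/\nu_j)$ and its *noise*

$$W_{ij}=(\nu/\mu_{ij})^{1/2}(mk)^{-1/2}Z_{ij}.$$

Put $W_{ij}=0$ on far squares. Columns contained in $T_0$ are called *inner*.

LEMMA 2. *Fix a subinterval of $T_0$ of length $\tau>0$ and heights $y\le y'$. Consider the inner columns centered in the subinterval, and the rows from the one containing $\theta_0+ry$ to the one containing $\theta_0+ry'$. The maximal noise of a partial path in this rectangle is at most $2\{\tau(y'-y)\}^{1/2}\max\sigma+o_P(1)$. Some path across it has noise at least $2\{\tau(y'-y)\}^{1/2}\min\sigma-o_P(1)$. The extremes of $\sigma$ are taken over the subinterval.*

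PROOF. Consider first standard normal entries in $q$ columns and $h$ rows, regarded as Brownian increments. The expected maximum over paths is at most $q^{1/2}\Phi_h$, and is asymptotic to this as $q\to\infty$ for fixed $h\ge2$. A partial path can be completed along the bottom and top rows. So by Doob's inequality,

$$E(\text{maximum over partial paths})\le q^{1/2}(\Phi_h+4).\tag{6}$$

If $h\to\infty$ and $q/h\to\infty$, join optimal paths in $\lfloor h/h_0\rfloor$ diagonal blocks of $h_0$ rows each, and then let $h_0\to\infty$. This shows that the expected maximum over paths is at least $(2-o(1))(qh)^{1/2}$.

In our rectangle $q\sim m\tau$, $h\sim k(y'-y)$, and $\nu/\mu_{ij}-\sigma^2(t_j)\to0$ uniformly. Increasing the variance of an entry can only increase an expected maximum, by Jensen's inequality. This gives the bounds in expectation. Every partial path has noise variance $O(1/k)$, so Gaussian concentration gives them in probability. The case $y=y'$ is immediate. ∎

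LEMMA 3. *For each $\beta>0$ there is $C_\beta$ with the following property. For every $M\ge1$, w.h.p. every partial path, with domain $D$ and height function $f$, has noise at most*

$$\beta\int_D\max(|f|,M)^2\,dt+C_\beta/M.$$

PROOF. Divide the heights into the band $[-M,M]$, labeled $y=M$, and the bands $\pm(y,2y]$, labeled $y=M,2M,4M,\dots$. Fix $R\ge1$, and cut the band labeled $y$ into blocks of $q=\lceil Rm/y^3\rceil$ columns. A band has at most $3ky$ rows and $2y^3$ blocks.

By (6) and Gaussian concentration, all partial paths in a given block have noise at most $C(qy/m)^{1/2}$, except with probability $e^{-ky}$. Since $\sum_yy^3e^{-ky}\to0$, this holds w.h.p. for all blocks.

A path which spends $q'$ columns in a band meets at most $q'/q+2$ of its blocks, and exactly $q'$ if $q=1$. If $q>1$, then $q\le2Rm/y^3$. The noise collected in the band is therefore at most

$$CR^{-1/2}y^2q'/m+CR^{1/2}/y.$$

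Choose $R$ large and sum over the bands. ∎

PROOF OF THEOREM 1. Write $V$ for $V_D$ when $D$ is the set of inner columns. In these columns Taylor's formula gives

$$r^{-2}\log(\mu_{ij}/\nu_j)=-\kappa(t_j)\{y_i-\psi(t_j)\}^2+o(1),\tag{7}$$

uniformly for bounded heights.

*Step 1. A lower bound.* We show that

$$V(\hat I)\ge J^*-o_P(1).\tag{8}$$

We first need consistency. The union bound of Lemma 1 shows that the sum of $\mu_{ij}^{-1/2}|Z_{ij}|$ over the near squares of a path is $O_P(m\nu^{-1/2})$, uniformly in the path. Compare $\hat I$ with the path through the points $(t_j,\theta(t_j))$. By (1) and (2), $\int\min\{(\hat\theta_n-\theta)^2,1\}\to0$ in probability. By monotonicity, $\hat\theta_n\to\theta$ in probability, uniformly on compact subsets of $(0,1)$.

Fix $g$ and $\beta>0$. Divide $T_0$ into short strips, and apply Lemma 2 to the rectangles spanned by the graph of $g$. By (7) and the Cauchy–Schwarz inequality, the resulting path $I$ on the inner columns has $V(I)\ge J(g)-\beta$ w.h.p.

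Choose $M_0$ larger than $\sup|g|$ and, for large $n$, than $\sup|\psi_n|$. Let $i^\pm$ be the rows containing $\theta_0\pm rM_0$. Extend $I$ by $\max(\hat I,i^+)$ to the right of the inner columns and by $\min(\hat I,i^-)$ to the left. The result is a path.

Let $D$ be the interval of columns on the right where $I\ne\hat I$. It is empty if $t''=1$. Otherwise $\theta>\theta_0$ to the right of $t''$, so consistency shows that the length $|D|$ tends to zero in probability and that both paths are near on $D$ w.h.p. On $D$ we have $\theta_n\ge\theta_0-rM_0$. Hence, between the two paths, the $v$-derivative of $r^{-2}p(t,\theta_0+rv-\theta_n(t))$ is at least

$$c(-M_0-v)_+-C(v+M_0)_+.$$

Integrating in $v$ and averaging over a square, we get $\log(\mu_{i^+j}/\mu_{ij})\ge r^2(cy_i^2-C)$ for the squares $(i,j)$ of $\hat I$ in $D$. All partial sums of the noise in row $i^+$ are uniformly $O_P(k^{-1/2})$. Lemma 3, with $\beta=c$, now gives for every $M\ge1$

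$$V_D(I)-V_D(\hat I)\ge-(C+cM^2)|D|-C_c/M-o_P(1).$$

As $M$ is arbitrary, the left side is at least $-o_P(1)$. The other end is treated in the same way. Since $\hat I$ is optimal, (8) follows.

*Step 2. An upper bound.* Fix a small $\beta>0$. Take $\eta$ so small that, for large $n$, all near squares in inner columns satisfy

$$r^{-2}\log(\mu_{ij}/\nu_j)\le-\kappa(t_j)\{y_i-\psi(t_j)\}^2+\beta(1+y_i^2).\tag{9}$$

Choose $M\ge\max(1/\beta,\,8C_\beta/\beta,\,2\sup|\psi|)$, and let $f_M$ be $\hat f$ truncated at $\pm M$.

Apply Lemma 3 to the two intervals of inner columns on which $\hat I$ is near and $|\hat f|>M$. For $\beta\le\min\kappa/4$, the function $-\kappa(y-\psi)^2+\beta+2\beta y^2$ does not increase as $y$ moves outward from $\pm M$. For large $n$ its values at $\pm M$ exceed $-\delta/r^2$, the bound for far squares. Hence

$$V(\hat I)\le W_M-\int_{T_0}\kappa(f_M-\psi)^2+2\beta\|f_M\|^2+\tfrac54\beta+o_P(1),$$

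where $W_M$ is the noise of $\hat I$ on the inner columns with $|\hat f|\le M$.

Divide $T_0$ into $Q$ equal strips, and let $\bar g$ interpolate $f_M$ linearly between their endpoints. Apply Lemma 2 to the finitely many rectangles formed by a strip and two heights from a grid of mesh $Q^{-2}$ covering $[-M,M]$. This gives

$$W_M\le\int2\sigma(\bar g')^{1/2}+\epsilon_Q+o_P(1),$$

where $\epsilon_Q$ is nonrandom and tends to zero as $Q\to\infty$. Also $\|\bar g-f_M\|^2\le4M^2/Q$. For large $Q$, therefore, w.h.p.

$$J^*-\beta\le V(\hat I)\le J(\bar g)+2\beta\|\bar g\|^2+2\beta.$$

Since $J(g)\le C-c\|g\|^2$, it follows that $\|\bar g\|\le C$ and then that $J(\bar g)\ge J^*-C\beta$, with constants free of $\beta$. By (4), $\|f_M-f^*\|^2\le C\beta$ w.h.p. Letting $\beta\to0$, we see that $\hat f\to f^*$ in measure on $T_0$, in probability. The pointwise and uniform statements follow by monotonicity.

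*Step 3. The limit.* Let $\psi=0$ and $b=\int\kappa f^{*2}$. Small multiples of a strictly increasing linear function show that $J^*>0$. Multiplying a maximizing sequence by $v>0$ gives

$$v^{1/2}(J^*+b)-v^2b\le J^*,$$

with equality at $v=1$. Differentiation gives $J^*=3b$, so $b>0$. Adding constants to the sequence shows that $\int\kappa f^*=0$. Thus $f^*$ is not constant.

If $\sigma$ and $\kappa$ are constant, take $c=\kappa$ and $z=\kappa s^2$ in (3). We obtain

$$J^*\le\kappa s^2w+\pi\sigma^2/(\kappa s).$$

Equality holds in this calculation for a function which increases from $-\infty$ to $\infty$ with

$$\frac{dt}{dg}=\frac{\sigma^2}{\kappa^2(s^2+g^2)^2}.$$

By the choice of $s$, the right side is $w$ times the density of $s/\sqrt3$ times a $t_3$ variable. The function is therefore the one in (5). Its truncations are Lipschitz and form a maximizing sequence. ∎

**4. Kernel criteria.** Recent work on modal regression usually maximizes a sum of kernel values (see Feng, Fan and Suykens, 2020). The spurious trend persists, so it is due neither to the grid nor to the logarithm.

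Let $K\ge0$ be Lipschitz, with compact support and integral one. Fix a compact interval whose interior contains the range of $\theta$. Let $\tilde\theta_n$ maximize

$$\sum_lK\big(m\{X_l-f(T_l)\}\big)$$

over nondecreasing $f$ with values in this interval. For white noise $\mathcal W$ on $[0,1]\times\mathbb R$, let $\Gamma(Y)$ be the expected supremum of $\int K(x-f(t))\,d\mathcal W(t,x)$ over nondecreasing $f:[0,1]\to[0,Y]$.

THEOREM 2. *The limit $c_K=\lim_{Y\to\infty}Y^{-1/2}\Gamma(Y)$ exists and is positive and finite. Under the assumptions of Theorem 1, its conclusions hold for $\tilde\theta_n$, with $\sigma$ and $\kappa$ replaced in $J$ by $c_Kp_0^{1/2}/2$ and $p_0\kappa$. In (5), $s$ is replaced by $(c_K/2)^{2/3}s$.*

PROOF. Restrict the criterion to $T_l\in D$, divide by $nr^2/m=k/r^2$, and subtract $r^{-2}\int_Dp_0$. Call the mean of the result its drift, and the remainder $W(f,D)$ its noise. The drift averages $p$ over a distance $O(1/m)=o(r)$. It therefore satisfies the drift estimates used in Steps 1 and 2, with $p_0\kappa$ in place of $\kappa$. We supply the estimates for the noise.

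Let $D$ be an interval of length $\tau$, and confine $f$ to an interval of length $Y/m$, $Y\ge1$. The monotone functions $mf$ are covered by $e^{CY/\epsilon}$ brackets of size $\epsilon$ in $L^2(dt/\tau)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). These give brackets of $L^2$ size $C\epsilon(\tau/m)^{1/2}$ for the kernel values. Allowing subintervals of $D$ multiplies their number by $O(\epsilon^{-4})$. The maximal inequality for bracketing (ibid., Lemma 3.4.2) gives

$$E\sup_{f,\,D'\subset D}|W(f,D')|\le b:=C\{(\tau Y/k)^{1/2}+r^2Y/k\}.\tag{10}$$

By Talagrand's (1996) inequality, the supremum of $W$ or $|W|$ over any subfamily differs from its mean by at most

$$C\{(\tau+r^2b)^{1/2}(x/k)^{1/2}+r^2x/k\}\tag{11}$$

except with probability $Ce^{-x}$.

The same entropy bound gives $\Gamma(Y)\le CY^{1/2}$ for $Y\ge1$. Joining paths and rescaling time gives $\Gamma(qY)\ge q^{1/2}\Gamma(Y)$ for integers $q$. As $\Gamma$ is positive and nondecreasing, $c_K$ exists in $(0,\infty)$.

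With $Y=Cm$, (10) is $o(r^{-2})$, which yields consistency. With $Y=1$ it shows that the noise along a fixed constant is $O_P(k^{-1/2})$.

For Lemma 3, only bands with $y\le C/r$ occur. Use blocks of length $R/y^3$, with $Y=x=2ky$. By (10) and (11), w.h.p. every block has noise at most $CR^{1/2}/y$, and the proof proceeds as before. The lemma now covers the far part of a path too. There heights are $O(1/r)$, so on taking the lemma's $\beta$ small enough, its first term is absorbed by half of the drift $-\delta/r^2$.

It remains to prove Lemma 2. Fix $Y$, and consider a block of height $Y/m$ and length $\tau'\ge c/k$ in the given rectangle. Its expected number of observations is at least $cr^{-4}\to\infty$. Apply the bracketing central limit theorem for classes changing with $n$ (ibid., Theorem 2.11.23), with (11) for uniform integrability. The expected maximal noise across the block is

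$$(1+o(1))\,\Gamma(Y)\Big(k^{-1}\int p_0\Big)^{1/2},$$

uniformly over such blocks, the integral being over the base of the block. For partial paths $\Gamma(Y)+C$ is an upper bound in place of $\Gamma(Y)$, as in (6).

Cut the rectangle into $q\sim k(y'-y)/Y$ horizontal bands of height $Y/m$. Joining optimal paths in diagonal blocks of equal length, and using (11), gives the lower bound when $Y\to\infty$.

For the upper bound, classify paths by the times at which they change bands, recorded on a grid of mesh $\tau/(qQ)$. There are at most $2^{q(Q+2)}$ classes. All paths of one class lie in $q$ blocks whose lengths sum to at most $\tau(1+2/Q)$. By the Cauchy–Schwarz inequality, their expected maximal noise is at most

$$Y^{-1/2}\{\Gamma(Y)+C\}\{(1+2/Q)\,\tau(y'-y)\max p_0\}^{1/2}+o(1).$$

By (11) with $x=q(Q+2)$, w.h.p. no class exceeds this by more than $C(Q/Y)^{1/2}+o(1)$. Let $Y\to\infty$ and then $Q\to\infty$. Steps 1–3 now apply. ∎

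**5. The likelihood ratio test.** We return to the grid and add one assumption.

ASSUMPTION.

5. $\theta\equiv\theta_0$, and $p(t,x)$ does not depend on $t$ for $|x|\le\eta_0$. The ratio $m/n^\alpha$ is bounded away from zero and infinity, where $1/5\le\alpha<1/2$.

The null hypothesis is $\psi_n=0$. Away from the mode the density may still change with $t$.

Let $S=S(\hat I)$, and let $S_i$ be the log likelihood of the path which stays in row $i$. The log likelihood ratio for a trend is $S-\max_iS_i$. Let $N_i$ be the row totals and $N_{\max}$ the largest of them. Put

$$\hat c=N_{\max}^{1/2}/m,\qquad\hat L=\hat cS,\qquad\hat d=(\hat cS_i;\ N_i\ge N_{\max}/2).$$

Our $P$-value is

$$P_n=P\{\lambda(\hat d)\ge\hat L\mid\text{data}\}.$$

Thus the gain of the best monotone path over the best constant is compared with the excess of a largest eigenvalue over the largest diagonal entry.

There is also a form which needs no simulation. For a vector $d$, define $z=z(d)>\max d_i$, $\chi(d)$ and $\gamma(d)$ by

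$$\sum_i(z-d_i)^{-2}=1,\qquad\chi(d)=z+\sum_i(z-d_i)^{-1},\qquad\gamma(d)^3=\sum_i(z-d_i)^{-3}.$$

The point $z(d)$ minimizes the expression for $\chi$ over $z>\max d_i$. Put

$$U_n=\{\hat L-\chi(\hat d)\}/\gamma(\hat d).$$

Let $F_2(x)$ be the Tracy–Widom (1994) distribution function, the Fredholm determinant of the Airy kernel on $(x,\infty)$.

THEOREM 3. *Let Assumptions 1–5 hold with $\psi_n=0$.*

(a) *If $1/5\le\alpha<11/46$, then $P_n$ converges in law to the uniform distribution on $[0,1]$.*

(b) *If $1/5<\alpha<11/46$, then $U_n$ converges in law to $F_2$, and $P_n=1-F_2(U_n)+o_P(1)$.*

(c) *If $11/46<\alpha<1/2$, then $P_n\to1$ in probability.*

We shall enclose the array between two Brownian arrays and apply Proposition 1. The eigenvalue fluctuates on the scale $k^{-1/6}$. The main error comes from the steep ends of the curve (5), where a Brownian path visits several rows within one column. Up to logarithms, this error is

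$$u=k^{1/2}r^{1/4}.$$

Since $uk^{1/6}$ is of order $n^{(46\alpha-11)/36}$, the critical exponent is $11/46$.

LEMMA 4. *If $a_i<\max a$, deleting coordinate $i$ lowers $\Phi(a)$ by at most $1/(\max a-a_i)$.*

PROOF. By symmetry we may put row $i$ last and a row of maximal drift just before it. Let a path remain in the latter row instead of entering row $i$. The loss is at most the supremum of a Brownian motion with variance $2$ and drift $a_i-\max a$. This supremum is exponential with the stated mean. ∎

Tracy–Widom limits for a GUE matrix with a diagonal added are known when the scaled diagonal has a suitable limiting distribution (Shcherbina, 2011; Capitaine and Péché, 2016). Our diagonal is unbounded on the relevant scale, so we adapt the usual contour argument.

LEMMA 5. *If a sequence of vectors $a$, of any dimensions, satisfies $\gamma(a)\{z(a)-\max a\}\to\infty$, then $\{L(a)-\chi(a)\}/\gamma(a)$ converges in law to $F_2$.*

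PROOF. The eigenvalues of $H(a+B(1))$ form a determinantal process with kernel

$$\frac1{(2\pi\mathrm i)^2}\oint dv'\int dv\ \frac{e^{v^2/2-vx-v'^2/2+v'x'}}{v-v'}\prod_l\frac{v-a_l}{v'-a_l}$$

(Brézin and Hikami, 1996; Johansson, 2001). Here $v'$ circles the $a_l$ counterclockwise, and $v$ runs up a vertical line to the right.

Substitute $x=\chi+\gamma\xi$ and $v=z+\zeta/\gamma$, and likewise for the primed variables. Put $b_l=\{\gamma(z-a_l)\}^{-1}$, so that $\sum b_l^3=1$ and $\max b_l\to0$. Up to a conjugation, the rescaled kernel is

$$\frac1{(2\pi\mathrm i)^2}\iint\frac{e^{G(\zeta)-G(\zeta')-\zeta\xi+\zeta'\xi'}}{\zeta-\zeta'}\,d\zeta\,d\zeta',\tag{12}$$

where $G(\zeta)=\sum_l\omega(b_l\zeta)$ and $\omega(v)=\log(1+v)-v+v^2/2$. Clearly $G(\zeta)\to\zeta^3/3$ on compact sets.

Let $\zeta$ follow the rays $\arg\zeta=\pm\pi/3$, $|\zeta|\ge1$, joined by a vertical segment. Let $\zeta'$ follow the corresponding contour with angles $\pm4\pi/5$. The Gaussian factors permit these deformations, and no pole is crossed. Since $\omega'(v)=v^2/(1+v)$,

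$$\frac{d}{dR}\operatorname{Re}\omega(Re^{\mathrm i\phi})=\frac{R^2(\cos3\phi+R\cos2\phi)}{|1+Re^{\mathrm i\phi}|^2}.$$

Both cosines are negative at $\phi=\pi/3$ and positive at $\phi=4\pi/5$. So $\operatorname{Re}\omega$ has the corresponding sign, and modulus at least $c\min(R^2,R^3)$. For $|\zeta|\ge1$ and $R=b_l|\zeta|$ this is at least $cb_l^3|\zeta|^2$. Hence on the rays

$$\operatorname{Re}G(\zeta)\le-c|\zeta|^2,\qquad\operatorname{Re}G(\zeta')\ge c|\zeta'|^2.$$

By dominated convergence, (12) tends to the Airy kernel. For $\xi,\xi'$ bounded below, its modulus is at most $Ce^{-(\xi+\xi')/2}$. Hadamard's inequality then gives convergence of the Fredholm determinants. ∎

We now define the Brownian arrays. All $\nu_j$ equal $\nu_0=\nu p_0$, and on near rows $\mu_{ij}=\mu_i$. Subtract $m\log\nu_0$ from $S$ and from each $S_i$; this changes neither $P_n$ nor $U_n$. For near rows put $a_i=(m\nu_0)^{1/2}\log(\mu_i/\nu_0)$. Then

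$$ck^{1/2}y_i^2\le-a_i\le Ck^{1/2}(y_i^2+k^{-2}).\tag{13}$$

Let

$$\rho=\nu^{-1/2}\log n,\qquad\Delta=(rk^{1/2}+m^{-1/2})\log^2n.$$

Note that $\rho k^{1/2}=O(\Delta)$ and $\Delta=o(u/\log n)$.

Let $a^-$ consist of the numbers $(1+\rho)a_i$ with $|y_i|\le r^{-1/4}$. Let $a^+$ consist of the numbers $(1-\rho)a_i$ for all near rows, together with $\lceil3m/p_0\rceil$ extra rows at each end, each of drift $-\delta(m\nu_0)^{1/2}/2$. For near rows, choose $B_i$ with increment $m^{-1/2}Z_{ij}$ over column $j$. Give the extra rows independent Brownian motions. Finally, put $d^\pm=a^\pm+B(1)$.

LEMMA 6. *With a suitable coupling of the matrices,*

$$\hat L=L(a^-)+O_P(u\log n),\qquad\lambda(\hat d)=\lambda(d^-)+O_P(u).$$

PROOF. Put $c_0=(\nu_0/m)^{1/2}$. Bernstein's inequality for the $O(m)$ amalgamated row totals gives $\hat c/c_0=1+o_P(\rho)$. It also shows that w.h.p. $\hat d$ contains all near rows. Moreover $\hat d$ has at most $2n/N_{\max}\le3m/p_0$ coordinates w.h.p.

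Multiply (1) and (2) by $c_0$. The errors along any path sum to $O_P(\Delta)$. A near square contributes

$$a_i/m+(\nu_0/\mu_i)^{1/2}m^{-1/2}Z_{ij}=(1+o_P(\rho))\,a_i/m+m^{-1/2}Z_{ij},$$

uniformly, because the largest $|Z_{ij}|$ on near squares is $O_P(\log^{1/2}n)$. A far square contributes at most $-\delta c_0$, which w.h.p. is less than every increment of an extra row. Hence $c_0S\le L(a^+)+O_P(\Delta)$.

Conversely, round the $O(kr^{-1/4})$ optimal times for $L(a^-)$ to multiples of $1/m$. By (13) and the modulus of continuity of Brownian motion, each costs at most $C(m^{-1}\log n)^{1/2}$ w.h.p. Hence $c_0S\ge L(a^-)-O_P(u\log n)$.

Applying the expansion of squares to constant paths gives

$$d^--O_P(\Delta)\le\hat d\le d^++O_P(\Delta).\tag{14}$$

Here each vector is compared with a subvector of the next, the far rows of $\hat d$ being matched with extra rows. Use the same off-diagonal entries for matched rows. Then the inequalities (14) pass to the largest eigenvalues.

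Let $a^0=a^-/(1+\rho)$. By Lemma 4, (13) and $\Phi_h\le Ch^{1/2}$, we have $|\Phi(va^0)|\le Ck^{1/2}$ for $1/2\le v\le2$. This function of $v$ is convex, so it changes by $O(\rho k^{1/2})$ between $1-\rho$ and $1+\rho$. By Lemma 4 and (13) again, the remaining near rows of $a^+$ add $O(u)$ to $\Phi$, and the extra rows add $O(rk^{1/2})$. Thus

$$\Phi(a^+)-\Phi(a^-)=O(u).$$

This is the mean of each of the nonnegative variables $L(a^+)-L(a^-)$ and $\lambda(d^+)-\lambda(d^-)$. Finally $c_0S=O_P(k^{1/2})$, so replacing $c_0$ by $\hat c$ costs $O_P(\Delta)$. ∎

Put

$$A=\kappa p_0^{1/2},\qquad z_0=\{\pi^2/(4A)\}^{1/3},\qquad\gamma_0=\{3/(4z_0)\}^{1/3}.$$

When $k\to\infty$, call a sequence of vectors $d$ *regular* if $\max d_i\le o(k^{1/2})$ and

$$k^{-1}\sum_i(v-k^{-1/2}d_i)^{-q}\to\int_{-\infty}^\infty(v+Ay^2)^{-q}\,dy,\qquad v>0,\quad q=2,3.$$

For random vectors, both conditions are understood in probability. At $v=z_0$ the integrals equal $1$ and $\gamma_0^3$. By monotonicity in $v$, a regular sequence has $z(d)\sim z_0k^{1/2}$ and $\gamma(d)\sim\gamma_0k^{-1/6}$. It therefore satisfies the condition of Lemma 5.

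LEMMA 7. *If $\alpha>1/5$, then $a^\pm$, $d^\pm$ and $\hat d$ are regular. Their values of $\chi$ differ by $O_P(u+k^{-1/2}\log n)$.*

PROOF. For bounded heights, $k^{-1/2}a_i=-Ay_i^2+o(1)$, and heights are spaced $1/k$ apart. So $a^\pm$ are regular, by (13) and dominated convergence; the extra rows contribute only $O(r^{2q-1})$. Since $\max|B_i(1)|=O_P(\log^{1/2}n)$, the vectors $d^\pm$ are regular, and by (14) so is $\hat d$.

We may thus restrict the minimum defining $\chi$ to $z_0/2\le k^{-1/2}z\le2z_0$. On this range, (13) shows that the sums $\sum(z-a_i^\pm)^{-1}$ differ by $O(u)$. Replacing $a^\pm$ by $d^\pm$ changes such a sum by

$$\sum_iB_i(1)(z-a_i^\pm)^{-2}+O_P(k^{-1/2}\log n).$$

The first term has standard deviation $O(k^{-1/2})$, and its $z$-derivative has standard deviation $O(k^{-1})$. It is therefore $O_P(k^{-1/2})$ uniformly on the range.

Finally, $\chi$ increases when coordinates are raised or added, and it commutes with common shifts. So (14) gives the assertion for $\hat d$. ∎

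PROOF OF THEOREM 3. Let $\mathcal F$ be generated by the data and the Brownian motions. Conditioning on $\mathcal F$ in place of the data does not change $P_n$.

*Part* (b). Here $u\log n=o(k^{-1/6})$, so Lemmas 5–7 give the limit of $U_n$.

For $P_n$ we need the conditional law of $\lambda(d^-)$. Let $\xi$ be an independent standard normal vector, and put

$$Y=\frac{\lambda(d^-)-\chi(a^-)}{\gamma(a^-)},\qquad Y'=\frac{\lambda(d^-+\xi)-\chi(a^-)}{\gamma(a^-)},$$

with the same off-diagonal entries in both. By Proposition 1 and Lemmas 5 and 7, the law of $Y$ tends to $F_2$. So, in probability, does the conditional law of $Y'$ given $\mathcal F$.

Evaluate the second matrix on a leading eigenvector of the first. This gives $Y'\ge Y+bZ$, where $b\ge0$ and $Z$ is standard normal and independent of $(Y,b)$. Since $Y'-Y$ is tight, so is $b$. In any subsequential joint limit,

$$Ee^{Y}=Ee^{Y'}\ge Ee^{Y+b^2/2},$$

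and $F_2$ has finite exponential moments. Hence $b=0$ in the limit. Then $Y'\ge Y$, and the laws are equal, so $Y'=Y$. We conclude that $Y'-Y\to0$ in probability. The conditional law of $Y$ therefore tends to $F_2$, and Lemma 6 gives $P_n=1-F_2(U_n)+o_P(1)$.

*Part* (a). Only $\alpha=1/5$ remains. Pass to a subsequence along which $k$ and the position of $\theta_0$ within its row converge, and number the rows from that row. Each $a_i$ then has a limit $a_i^\infty\le C-ci^2$. Put $d=a^\infty+B(1)$.

Restricting to rows $|i|\le M$ changes $L(a^-)$ and $\lambda(d^-)$ by $O(1/M)$ in mean, uniformly in $n$, by Lemma 4. So this pair converges in law to a finite pair $(L_\infty,\lambda_\infty)$, the increasing limit as $M\to\infty$ of the corresponding quantities for $a^\infty$ and $d$.

We claim that $F(x)=P(\lambda_\infty\le x\mid d)$ is almost surely continuous. It is log-concave, by Prékopa's theorem and the convexity of the largest eigenvalue. It vanishes for $x\le\max d_i$, as one sees from a $2\times2$ minor. For $x>\max d_i$, the series

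$$\sum_{i\ne l}\frac{|H_{il}|^2}{(x-d_i)(x-d_l)}$$

has finite mean. Its terms with $i<l$ are independent and can be arbitrarily small, so it is less than one with positive probability. On that event every finite section of $x-H$ is positive definite. Thus $F(x)>0$. Log-concavity and right continuity now prove the claim.

The same argument applies to the finite vector $d^-$. By Proposition 1, therefore,

$$P_n^-=P\{\lambda(d^-)\ge L(a^-)\mid\mathcal F\}$$

is exactly uniform. By Lemma 6, for every $\beta>0$,

$$\limsup E|P_n-P_n^-|\le P(|\lambda_\infty-L_\infty|\le\beta).$$

The claim shows that the right side tends to zero with $\beta$.

*Part* (c). Let $y^*=r^{-1/4}\log n$. By (13), w.h.p. every square with $|y_i|>y^*$ makes a negative contribution in the expansion of Lemma 6. Discard these squares from $\hat I$.

Let $a'$ consist of the numbers $(1-\rho)a_i$ with $|y_i|\le y^*$, and one new row at each end with drift $k^{2/5}$. Completing the remaining partial path along the new rows costs $O_P(k^{-2/5})$. Hence

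$$\hat L\le L(a')+O_P(\Delta+k^{-2/5}).$$

Let $a''$ consist of the numbers $(1+\rho)a_i$ with $|y_i|\le2y^*$. As in (14), $\lambda(\hat d)\ge\lambda(a''+B(1))-O_P(\Delta)$. Both $a'$ and $a''$ are regular, so Lemma 5 gives

$$\lambda(\hat d)-\hat L\ge\chi(a'')-\chi(a')-O_P(\Delta+k^{-1/6}).$$

Bound $\chi(a')$ by evaluating its defining expression at $z(a'')$. The rows with $y^*<|y_i|\le2y^*$ and (13) then show that

$$\chi(a'')-\chi(a')\ge cu/\log n-O(\rho k^{1/2}+k^{-1/2}).$$

For $\alpha>11/46$ the term $u/\log n$ dominates all the others. So $\lambda(\hat d)\ge\hat L$ w.h.p., and $P_n\to1$. ∎

**6. Local alternatives.** Because the leading term of the spurious trend is nonrandom, it does not conceal real trends of the same order. The test in fact responds to trends which are smaller by the factor $k^{-2/3}$.

THEOREM 4. *Let Assumptions 1–5 hold with $1/5<\alpha<11/46$ and*

$$\theta_n(t)=\theta_0+n^{-1/9}m^{-4/9}\varphi(t),$$

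*where $\varphi$ is continuous and $\int_0^1\varphi=0$. Let $f^*$ be the curve (5) on $[0,1]$. Then*

$$U_n-\frac{2A}{\gamma_0}\int_0^1f^*\varphi\,dt$$

*converges in law to $F_2$. The integral is positive if $\varphi$ is nondecreasing and not constant.*

PROOF. Here $\psi_n=k^{-2/3}\varphi\to0$. Use Lemma 1 to couple this sample and a null sample with the same $Z_{ij}$. Theorem 1 applies to both, with the same $f^*$.

By (8), (9) and Lemma 3, for each optimal path the integral of $\hat f^2$ over its near squares is $O_P(1)$, and the number of its far squares is $O_P(mr^2)$. Since $\alpha<2/7$, we have $mr^2\to0$. So w.h.p. neither path has a far square, and $r\max|\hat f|\to0$ in probability. The $L^2$ bound and Theorem 1 also give $\int\hat f\varphi\to\int f^*\varphi$ for both paths.

Consider a near path with height function $f$. By Taylor's formula and (1), passing from the null sample to the alternative changes $c_0S(I)$ by

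$$k^{-1/6}\int_0^1\{2Af\varphi+\epsilon(t)(1+|f|)\}\,dt+O_P(\Delta).\tag{15}$$

Here $\epsilon$ is w.h.p. bounded, and it tends to zero uniformly where $r|f|\to0$. The change in the coefficient of $Z_{ij}$ is included in $\epsilon$, since its effect is $o_P(\rho)$ times the change in drift.

The difference of the two maxima lies between the values of (15) at the two optimal paths. We still have $\hat c/c_0=1+o_P(\rho)$. Hence $\hat L$ increases by

$$k^{-1/6}\Big\{2A\int f^*\varphi+o_P(1)\Big\}.$$

For constant paths the leading term of (15) vanishes. The rest is at most $\beta_nk^{-1/6}(1+y_i^2)+O_P(\Delta)$ in modulus, for some $\beta_n\to0$. By (13), the comparison (14) therefore holds under the alternative, with $\rho$ increased by $C\beta_nk^{-2/3}$ and $\Delta$ by $C\beta_nk^{-1/6}$. The proof of Lemma 7 shows that $\hat d$ remains regular and that $\chi(\hat d)$ changes by $o_P(k^{-1/6})$. The limit now follows from Theorem 3(b).

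The last assertion is Chebyshev's integral inequality, since $f^*$ is strictly increasing. ∎

**7. Examples.** The curve (5) has an elementary description. On $[0,1]$, we have $f^*(t)=sv$, where

$$t=\frac12+\frac1\pi\Big(\arctan v+\frac v{1+v^2}\Big).$$

Its root mean square is $s$, and near $t=0$ it diverges like $-t^{-1/3}$.

For standard normal responses and a uniform design, $\kappa=1/2$ and $s=(2\pi)^{1/2}$. To first order, the fitted mode rises by $4.74(m^2/n)^{1/3}$ between $t=0.1$ and $t=0.9$, although the responses are independent of $t$. An independent replication will show the same rise. Agreement between replications is therefore not by itself evidence of a trend.

For the linear alternative $\varphi(t)=b(t-1/2)$, integration by parts gives $\int f^*\varphi=3bs/(4\pi)$. In the normal case, the Tracy–Widom limit in Theorem 4 is shifted by about $0.52b$.

Suppose next that a fixed fraction of the responses comes from a contaminating distribution which drifts with $t$. Suppose also that it stays away from a neighborhood of the mode and is small enough to preserve Assumptions 1 and 2. The mean and the median may then move, but Assumption 5 still holds, and the test keeps its asymptotic level.

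These are asymptotic statements, and we have not studied their accuracy in small samples. Theorems 1 and 2 allow the shape of the peak to change with $t$, whereas Theorems 3 and 4 do not. The boundary case $\alpha=11/46$ is not treated. For larger $\alpha$, Theorem 3(c) shows that our calibration is conservative, and it leaves open whether a different centering restores the Tracy–Widom limit.
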